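# A short proof of the Fisher and Wilks expansions for sieve estimation with errors in variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Belomestny, Klochkov and Spokoiny (2016) on sieve maximum likelihood estimation with a noisy design. The remainder is the same, and fewer conditions are used. One curvature bound and an elementary averaging inequality show that the log-likelihood is locally a quadratic plus a Lipschitz function. All the estimators involved are then approximate orthogonal projections of one random vector. No chaining, covering numbers or separate large deviation analysis is needed. One clause of the original statement, on the expected loss, is false as printed. We give a counterexample and prove a corrected version.

*AMS 2000 Subject Classification:* Primary 62F10. Secondary 62J02.

*Keywords:* errors in variables, Fisher expansion, Wilks expansion, $\sqrt n$-consistency.

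## 1 Introduction

Consider the observations

$$Y_i=f(X_i^*)+\varepsilon_i,\qquad Z_i=X_i^*+\sigma\nu_i,\qquad i=1,\dots,n,$$

where the function $f$ and the deterministic design $X^*\in\mathbb R^n$ are both unknown. Belomestny, Klochkov and Spokoiny (2016), cited below as BKS, approximate $f$ by $f(x,\theta)=\sum_{j=1}^p\theta_j\psi_j(x)$ and $X^*$ by $\Phi\eta$, where the $n\times q$ matrix $\Phi$ has orthonormal columns. Write $\Psi(X)$ for the $p\times n$ matrix $(\psi_j(X_i))$. The quasi-log-likelihood of $\upsilon=(\theta,\eta)$ is

$$L_\Phi(\upsilon)=-\frac12\|Y-\Psi(\Phi\eta)^\top\theta\|^2-\frac1{2\sigma^2}\|Z-\Phi\eta\|^2 .$$

Theorem 2.1 of BKS gives consistency and the Fisher and Wilks expansions for a stationary point of this non-concave function.

Their proof passes through fourteen auxiliary statements. It treats the expected and stochastic Hessians block by block, and localises the plug-in estimator and the likelihood by separate arguments. It also imports two empirical process theorems from Andresen and Spokoiny (2013). Later methods that avoid empirical processes do not directly cover the result. Spokoiny (2023, 2025) enlarges the parameter space to make the noise enter linearly, which changes the objective function. The fixed point inequalities of Kuchibhotla (2018) take as input a uniform bound on the variation of the random Hessian, whereas here the $\psi_j''$ are merely bounded.

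The proof below has three parts. A single bound on the second derivative of the regression map replaces the Hessian computations. Averaging along segments turns this bound into a uniform linear approximation of the score. Finally, one deterministic observation about affine subspaces, used three times, locates the plug-in, the full and the constrained estimator. The only limit theorem used is Lyapunov's.

The individual tools are known. Linearising the score is the strategy of Andresen and Spokoiny (2013) and of BKS. The averaging comes from the proof of Morrey's inequality (Gilbarg and Trudinger, 1983, Chapter 7), combined with an exponential moment as in Garsia, Rodemich and Rumsey (1970). Sobolev inequalities are applied to likelihood fields in, for example, Yoshida (2011). Lemma 3.2 and its proof are a special case of Hsu, Kakade and Zhang (2012). Finding a root from an inward-pointing score goes back at least to Aitchison and Silvey (1958). Our contribution is to reduce the theorem to these elementary steps.

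## 2 Main results

The estimators are those of BKS. The plug-in estimator $\widetilde\upsilon^{\,\rm pl}$ has the components

$$\widetilde\eta^{\,\rm pl}=\Phi^\top Z,\qquad \widetilde\theta^{\,\rm pl}=(\widetilde\Psi\widetilde\Psi^\top)^{-1}\widetilde\Psi Y,\qquad\text{where }\widetilde\Psi=\Psi(\Phi\widetilde\eta^{\,\rm pl}).$$

The estimator $\widetilde\upsilon=(\widetilde\theta,\widetilde\eta)$ is the stationary point of $L_\Phi$ nearest to $\widetilde\upsilon^{\,\rm pl}$ in the norm

$$N(\alpha,\beta)=\bigl(\|\widetilde\Psi^\top\alpha\|^2+\sigma^{-2}\|\beta\|^2\bigr)^{1/2}.$$

Likewise, $\widetilde\eta_{\theta^*}$ is the stationary point of $L_\Phi(\theta^*,\cdot)$ nearest to $\widetilde\eta^{\,\rm pl}$. Ties may be broken in any measurable way, and an undefined estimator may be given any value.

### 2.1 Consistency and efficiency

Fix $\theta^*\in\mathbb R^p$. As in Section 4.1 of BKS, let $\eta^*=\Phi^\top X^*$. Put $\upsilon^*=(\theta^*,\eta^*)$, $\Psi_*=\Psi(\Phi\eta^*)$ and $f^*=(f(X_i^*))_{i\le n}$. We impose the following conditions.

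**(i)** $|f^{(s)}(x,\theta^*)|\le \mathtt C_{f,s}$ for all $x$ and $s=1,2$.

**(ii)** The spectrum of $n^{-1}\Psi_*\Psi_*^\top$ lies in $[\mathtt f,\mathtt F]$, where $\mathtt f>0$.

**(iii)** The $\psi_j$ are twice differentiable, and $\mathtt f^{-1}\sum_{j\le p}\|\psi_j^{(s)}\|_\infty^2\le\mathtt w_{p,s}^2$ for $s=0,1,2$, where $0<\mathtt w_{p,0}\le\mathtt w_{p,1}\le\mathtt w_{p,2}$.

**(iv)** Each row of $\Phi$ has norm at most $\mathtt v_q/\sqrt n$.

**(v)** The coordinates of $\zeta=(\varepsilon,\nu)\in\mathbb R^{2n}$ are independent and centred, and $\mathbb E e^{\lambda\zeta_i}\le e^{\lambda^2/2}$ for all $\lambda$.

These follow from conditions (i)–(iv), (vi) and the first display of (vii) in BKS. Their remaining conditions are not needed. BKS write (i) at the design points but use it at arbitrary points (their Lemmas 4.2–4.4), and we state it in that form.

**Main notations.** Let $G$ be the diagonal matrix with entries $f'((\Phi\eta^*)_i,\theta^*)$. Define

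$$A=\Psi_*G\Phi,\qquad D_\eta^2=\sigma^{-2}I_q+\Phi^\top G^2\Phi,\qquad \breve D^2=\Psi_*\Psi_*^\top-AD_\eta^{-2}A^\top .$$

Thus $\breve D^2$ is the semiparametric information matrix. The standardised efficient score and the likelihood ratio statistic are

$$\breve\xi=\breve D^{-1}\bigl\{\Psi_*\varepsilon-AD_\eta^{-2}\Phi^\top(G\varepsilon+\sigma^{-1}\nu)\bigr\},\qquad W=L_\Phi(\widetilde\theta,\widetilde\eta)-L_\Phi(\theta^*,\widetilde\eta_{\theta^*}).$$

For $\mathtt x\ge0$ put $\mathtt z=\sqrt{p+q+\mathtt x}$, $\square=\|f^*-\Psi_*^\top\theta^*\|$ and

$$\diamondsuit(\mathtt x)=\mathtt C\Bigl\{\sigma\Bigl(\mathtt w_{p,1}+\mathtt v_q+\frac{\mathtt w_{p,2}\mathtt v_q\mathtt z}{\sqrt n}\Bigr)\frac{\mathtt z^2}{\sqrt n}+\square\Bigr\},$$

where $\mathtt C$ is a large enough constant depending only on $\sigma,\mathtt C_{f,1},\mathtt C_{f,2}$. This is the remainder (2.5) of BKS. In limits as $n\to\infty$, the values $\sigma,\mathtt C_{f,s},\mathtt f,\mathtt F$ are fixed, while $p,q,\mathtt x$ may vary.

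**Theorem 2.1.** *Assume (i)–(v). There is a random vector $\xi^\circ\in\mathbb R^p$ with*

$$\mathbb P\bigl(\|\xi^\circ\|>\sqrt p+\sqrt{2t}\bigr)\le2e^{-t},\qquad t\ge0,\tag{2.1}$$

*for which the following hold.*

*(a) If $\diamondsuit^2(\mathtt x)/p\to0$, then $\|\widetilde\theta-\theta^*\|=O_{\mathbb P}(\sqrt{p/n})$. Moreover, there are events $\Omega_n$ with $\mathbb P(\Omega_n)\to1$ and*

$$\mathbb E\bigl[\|\widetilde\theta-\theta^*\|^2\,\mathbb 1_{\Omega_n}\bigr]=O(p/n).$$

*This expectation is $\asymp p/n$ if the error variances are bounded away from zero.*

*(b) If $\diamondsuit(\mathtt x)\to0$, then for large $n$, with probability at least $1-3e^{-\mathtt x}$,*

$$\|\breve D(\widetilde\theta-\theta^*)-\xi^\circ\|\le\diamondsuit(\mathtt x).$$

*Also, $\gamma_n^\top\breve D(\widetilde\theta-\theta^*)$ converges in law to $\mathcal N(0,s^2)$ for any unit vectors $\gamma_n$ with $\operatorname{Var}(\gamma_n^\top\breve\xi)\to s^2$. For errors of unit variance, $s=1$.*

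*(c) If $p\,\diamondsuit^2(\mathtt x)\to0$, then for large $n$, on the same event as in (b),*

$$\bigl|W-\|\xi^\circ\|^2/2\bigr|\le\sqrt p\,\diamondsuit(\mathtt x).$$

The theorem follows from a finite sample statement with explicit constants. Set

$$K=1+\sigma\mathtt C_{f,1},\qquad \mathtt r=3(K\mathtt z+\square),\qquad \mathtt R=21K^2\mathtt r,$$

$$\kappa=\frac{\sigma}{\sqrt n}\Bigl\{2K\mathtt w_{p,1}+\sigma\mathtt v_q\Bigl(\mathtt C_{f,2}+\frac{K\mathtt w_{p,2}\mathtt R}{\sqrt n}\Bigr)\Bigr\},\qquad \Delta=3\kappa\mathtt R^2+2\square .$$

**Proposition 2.2.** *Assume (i)–(v) and $\Delta\le\mathtt r$. On an event $\Omega(\mathtt x)$ of probability at least $1-3e^{-\mathtt x}$, all three estimators exist and*

$$\|\breve D(\widetilde\theta-\theta^*)-\breve\xi\|\le\Delta,\qquad \bigl|W-\|\breve\xi\|^2/2\bigr|\le\Delta\|\breve\xi\|+\tfrac52\Delta^2 .\tag{2.2}$$

**Discussion.** The vector $\xi^\circ$ is $\breve\xi$ with a slightly adjusted length. This is a formal device, used only to obtain the factor $\sqrt p$ printed in BKS when $\mathtt x$ is much larger than $p$. If $\mathtt x=O(p)$, in particular if $\mathtt x$ is fixed, then (2.2) and Lemma 3.2 give the theorem with $\xi^\circ=\breve\xi$. The probability is then $1-4e^{-\mathtt x}$, and $\mathtt C$ also depends on the bound for $\mathtt x/p$. BKS state the probability $1-6e^{-\mathtt x}$.

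In part (a), BKS write $\mathbb E\|\widetilde\theta-\theta^*\|^2\asymp p/n$, with no event $\Omega_n$ and no lower bound on the variances. Their proof contains only bounds in probability, and the next example shows that the printed relation is false. Infinite moments are a familiar feature of errors-in-variables estimators; see Chernov (2009). Spokoiny (2023) also restricts the risk to an event.

**Example 2.1.** Take $p=q=\sigma=\theta^*=1$, $f=\psi_1=\sin$, $X_i^*=\pi/2$ and $\Phi=n^{-1/2}(1,\dots,1)^\top$, with standard normal errors. For fixed $\mathtt x$ and large $n$ all conditions of BKS hold, and $\diamondsuit(\mathtt x)\asymp n^{-1/2}$. With $t=\eta/\sqrt n$ and the sample means $\bar Y,\bar Z$,

$$-2L_\Phi=n(\bar Y-\theta\sin t)^2+n(\bar Z-t)^2+\text{const}.$$

The plug-in estimator makes both squares vanish, so it is stationary and $\widetilde\theta=\bar Y/\sin\bar Z$. Since $\bar Y$ and $\bar Z$ are independent and normal, $\mathbb E(\widetilde\theta-\theta^*)^2=\infty$ for every $n$. The conditions also allow identically zero errors, and then the risk is zero. So neither qualification in (a) can be dropped.

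## 3 Proofs

We first choose coordinates in which the information matrix is the identity. We then linearise the score, and deduce Proposition 2.2 and Theorem 2.1. Matrix norms are operator norms, and $B_t$ is the closed ball of radius $t$ about the origin of $\mathbb R^{p+q}$.

### 3.1 Main objects

Let $M(\upsilon)=(\Psi(\Phi\eta)^\top\theta,\ \sigma^{-1}\Phi\eta)\in\mathbb R^{2n}$ and $J=M'(\upsilon^*)$. For $h=(\alpha,\beta)\in\mathbb R^p\times\mathbb R^q$ we have

$$Jh=(\Psi_*^\top\alpha+G\Phi\beta,\ \sigma^{-1}\Phi\beta).$$

Put $\|h\|_*^2=\|\Psi_*^\top\alpha\|^2+\sigma^{-2}\|\beta\|^2$. The numbers $\|Jh\|$ and $\|h\|_*$ differ by at most $\mathtt C_{f,1}\|\beta\|$, and both are at least $\sigma^{-1}\|\beta\|$. Hence

$$K^{-1}\|h\|_*\le\|Jh\|\le K\|h\|_* .\tag{3.1}$$

In particular $J^\top J$ is positive definite, and so is its Schur complement $\breve D^2$. Completing the square gives $\|Jh\|=\|Th\|$, where

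$$Th=(\breve D\alpha,\ D_\eta\beta+D_\eta^{-1}A^\top\alpha).$$

We use the coordinates $u=T(\upsilon-\upsilon^*)$, whose first block is $\breve D(\theta-\theta^*)$. Set

$$m(u)=M(\upsilon)-M(\upsilon^*),\qquad Q=m'(0)=JT^{-1},\qquad \xi=Q^\top\zeta .$$

Then $Q^\top Q=I_{p+q}$. Solving the block triangular system $T^\top\xi=J^\top\zeta$ shows that the first block of $\xi$ is $\breve\xi$.

Let $\delta=(f^*-\Psi_*^\top\theta^*,0)\in\mathbb R^{2n}$, so that $\|\delta\|=\square$. The vector $X^*-\Phi\eta^*$ is orthogonal to the range of $\Phi$. Therefore, up to a term free of $u$, the log-likelihood equals

$$\ell(u)=-\tfrac12\|\zeta+\delta-m(u)\|^2 .$$

### 3.2 Auxiliary lemmas

By (ii), (iii) and the Cauchy–Schwarz inequality, for every $\alpha\in\mathbb R^p$,

$$\sup_x|f^{(s)}(x,\alpha)|\le\mathtt w_{p,s}\|\Psi_*^\top\alpha\|/\sqrt n,\qquad s=0,1,2.\tag{3.2}$$

If $\|Th\|=\|Jh\|\le1$, then (3.1), the formula for $Jh$ and (iv) give

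$$\|\Psi_*^\top\alpha\|\le K,\qquad\|\Phi\beta\|\le\sigma,\qquad\|\Phi\beta\|_\infty\le\sigma\mathtt v_q/\sqrt n .\tag{3.3}$$

**Lemma 3.1.** *For $u\in B_{\mathtt R}$ and unit vectors $u_1,u_2$, we have $\|m''(u)[u_1,u_2]\|\le\kappa$. Consequently, on $B_{\mathtt R}$,*

$$\|m'(u)-Q\|\le\kappa\mathtt R,\qquad\|m(u)-Qu\|\le\kappa\mathtt R^2/2 .$$

*Proof.* Write $T^{-1}u_j=(\alpha_j,\beta_j)$ and $x=\Phi\eta$. The last $n$ coordinates of $m''(u)[u_1,u_2]$ vanish. For $i\le n$, the $i$th coordinate is

$$f'(x_i,\alpha_1)(\Phi\beta_2)_i+f'(x_i,\alpha_2)(\Phi\beta_1)_i+f''(x_i,\theta)(\Phi\beta_1)_i(\Phi\beta_2)_i .$$

By (3.2) and (3.3), each of the first two terms defines a vector of norm at most $\sigma K\mathtt w_{p,1}/\sqrt n$. In the third term, $|f''(x_i,\theta)|\le\mathtt C_{f,2}+K\mathtt w_{p,2}\mathtt R/\sqrt n$, and the vector of products has norm at most $\sigma^2\mathtt v_q/\sqrt n$. The three contributions sum to $\kappa$. The consequences follow by integration from $0$ to $u$. ∎

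**Lemma 3.2.** *Let $P$ be a deterministic $k\times2n$ matrix with $\|P\|\le1$. For $0\le\lambda<1$ and $t\ge0$,*

$$\mathbb E e^{\lambda\|P\zeta\|^2/2}\le(1-\lambda)^{-k/2},\qquad\mathbb P\bigl(\|P\zeta\|^2>k+2\sqrt{kt}+2t\bigr)\le e^{-t}.$$

*Proof.* Let $\gamma\sim\mathcal N(0,I_k)$ be independent of $\zeta$. By (v),

$$\mathbb E e^{\lambda\|P\zeta\|^2/2}=\mathbb E e^{\sqrt\lambda\,\gamma^\top P\zeta}\le\mathbb E e^{\lambda\|\gamma\|^2/2}=(1-\lambda)^{-k/2}.$$

Put $s=\sqrt{t/k}$ and $a=1+2s+2s^2\le e^{2s}$. Markov's inequality with $\lambda=1-1/a$ gives $\mathbb P(\|P\zeta\|^2>ka)\le e^{-k(a-1-\log a)/2}\le e^{-t}$. ∎

The next lemma takes the place of empirical process theory.

**Lemma 3.3.** *Let $S\subset\mathbb R^k$ be a convex body of diameter $d$, and let $\mathbb E_U$ denote averaging over a uniform point $U\in S$. Let $H:\mathbb R^k\to\mathbb R^{2n}$ be deterministic and differentiable, with $\|H'\|\le\Lambda$ on $S$ and $\mathbb E_UH(U)=0$. Then, with probability at least $1-e^{-\mathtt x}$,*

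$$\sup_{y\in S}|\zeta^\top H(y)|\le2\Lambda d\sqrt{3k/2+\mathtt x}.$$

*Proof.* Put $g(y)=\|H'(y)^\top\zeta\|^2/(4\Lambda^2)$. Lemma 3.2 with $\lambda=1/2$ gives $\mathbb Ee^{g(y)}\le e^{k/2}$ for each $y\in S$. By Fubini's theorem and Markov's inequality, the event

$$\mathbb E_Ue^{g(U)}\le e^{k/2+\mathtt x}$$

has probability at least $1-e^{-\mathtt x}$. Work on this event, and take any $y\in S$ and $\tau\in(0,1]$. The point $U_\tau=(1-\tau)y+\tau U$ is uniform on a subset of $S$ of relative volume $\tau^k$. So Jensen's inequality gives

$$\mathbb E_Ug(U_\tau)\le\log\bigl(\tau^{-k}\,\mathbb E_Ue^{g(U)}\bigr)\le k\log(1/\tau)+k/2+\mathtt x .$$

The right side has integral $3k/2+\mathtt x$ over $(0,1]$. Integrating the gradient of $\zeta^\top H$ along the segment from $y$ to $U$ and using the Cauchy–Schwarz inequality, we obtain

$$|\zeta^\top H(y)|=\bigl|\mathbb E_U\,\zeta^\top\{H(y)-H(U)\}\bigr|\le2\Lambda d\int_0^1\mathbb E_U\sqrt{g(U_\tau)}\,d\tau\le2\Lambda d\sqrt{3k/2+\mathtt x}.\qquad∎$$

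### 3.3 Local linear approximation of the score

Assume $\Delta\le\mathtt r$. The definitions then give $\kappa\mathtt R\le1$ and $\mathtt R\ge63\mathtt z$. Define $\rho$ by

$$\ell(u)=-\tfrac12\|u-\xi\|^2+\rho(u).\tag{3.4}$$

**Lemma 3.4.** *With probability at least $1-e^{-\mathtt x}$, we have $\|\nabla\rho\|\le\Delta$ on $B_{\mathtt R}$.*

*Proof.* Differentiating and using $Q^\top Q=I_{p+q}$ gives

$$\nabla\rho(u)=\{m'(u)-Q\}^\top\zeta-\{m'(u)-Q\}^\top Qu+m'(u)^\top\{\delta-m(u)+Qu\}.$$

By Lemma 3.1, the second term has norm at most $\kappa\mathtt R^2$. Since $\|m'(u)\|\le2$, the third has norm at most $2\square+\kappa\mathtt R^2$.

For the first term, apply Lemma 3.3 to $H(u,\gamma)=\{m'(u)-Q\}\gamma$ on $S=B_{\mathtt R}\times B_{\mathtt R}$. This map is odd in $\gamma$, so its average is zero. Here $k=2(p+q)$ and $d=2\sqrt2\,\mathtt R$, and Lemma 3.1 allows $\Lambda=\sqrt2\,\kappa\mathtt R$. Taking the supremum over $\gamma$ and dividing by $\mathtt R$ yields

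$$\sup_{u\in B_{\mathtt R}}\|\{m'(u)-Q\}^\top\zeta\|\le8\sqrt3\,\kappa\mathtt R\mathtt z\le\kappa\mathtt R^2 .$$

The three bounds sum to $\Delta$. ∎

### 3.4 Proof of Proposition 2.2

Let $\Omega(\mathtt x)$ be the event on which the bound of Lemma 3.4 holds, $\|\xi\|\le2\mathtt z$ and $\|\Phi^\top\nu\|\le2\mathtt z$. By Lemmas 3.2 and 3.4, its probability is at least $1-3e^{-\mathtt x}$. On this event the argument is deterministic. It rests on one observation.

**Claim.** *Let $\mathcal A$ be an affine subspace that meets $B_{\mathtt r}$, and let $c$ be the orthogonal projection of $\xi$ onto $\mathcal A$. Then $\ell|_{\mathcal A}$ has a stationary point in $B_{3\mathtt r}$, and each of its stationary points in $B_{\mathtt R}$ is within $\Delta$ of $c$.*

By (3.4), the gradient of $\ell|_{\mathcal A}$ at $u\in\mathcal A\cap B_{\mathtt R}$ is within $\Delta$ of $c-u$. This proves the second assertion. Next, $\|c\|\le\mathtt r+\|\xi\|\le2\mathtt r$, so the ball $\{u\in\mathcal A:\|u-c\|\le2\mathtt r\}$ lies in $B_{\mathtt R}$. On its boundary, the outward derivative of $\ell$ is at most $\Delta-2\mathtt r<0$. A maximiser over this ball is therefore interior, hence stationary. Its norm is at most $\|c\|+\Delta\le3\mathtt r$, which proves the claim.

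*The plug-in estimator.* We have $\widetilde\eta^{\,\rm pl}-\eta^*=\sigma\Phi^\top\nu$. The mean value theorem and (3.2) give

$$\|(\widetilde\Psi-\Psi_*)^\top\alpha\|\le\frac{2\sigma\mathtt z\,\mathtt w_{p,1}}{\sqrt n}\|\Psi_*^\top\alpha\|\le\kappa\mathtt z\|\Psi_*^\top\alpha\|\le\tfrac12\|\Psi_*^\top\alpha\|.$$

Hence $\widetilde\Psi$ has rank $p$, and by (3.1),

$$\frac{1}{2K}\|Th\|\le N(h)\le\frac{3K}2\|Th\| .\tag{3.5}$$

The subspace $\{\eta=\widetilde\eta^{\,\rm pl}\}$ contains the point $(\theta^*,\widetilde\eta^{\,\rm pl})$, for which $\|u\|\le2K\mathtt z\le\mathtt r$. On this subspace the problem is linear least squares of full rank, and its only stationary point is $\widetilde\upsilon^{\,\rm pl}$. By the claim, the plug-in estimator lies in $B_{3\mathtt r}$.

*The other two estimators.* Take $\mathcal A=\mathbb R^{p+q}$ for $\widetilde\upsilon$, and $\mathcal A=\{\theta=\theta^*\}$ for $(\theta^*,\widetilde\eta_{\theta^*})$. In both cases the estimator is a stationary point of $\ell|_{\mathcal A}$ that is $N$-nearest to the plug-in estimator. In the second case this is because the $\theta$-part of the distance is constant on $\mathcal A$.

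The stationary points form a closed set, which meets $B_{3\mathtt r}$ by the claim. So a nearest one exists. By (3.5), its Euclidean distance from the plug-in estimator in the coordinates $u$ is at most $3K^2\cdot6\mathtt r$. It therefore lies in $B_{\mathtt R}$.

Write $\widetilde u$ and $\widetilde u_0$ for the coordinates of the two estimators. The projections of $\xi$ onto the two subspaces are $\xi$ and $c_0=\xi-(\breve\xi,0)$, so the claim gives

$$\|\widetilde u-\xi\|\le\Delta,\qquad\|\widetilde u_0-c_0\|\le\Delta .$$

*The expansions.* The first block of $\widetilde u-\xi$ is $\breve D(\widetilde\theta-\theta^*)-\breve\xi$, which proves the Fisher expansion. By (3.4) and Pythagoras' theorem,

$$W-\tfrac12\|\breve\xi\|^2=\tfrac12\bigl(\|\widetilde u_0-c_0\|^2-\|\widetilde u-\xi\|^2\bigr)+\bigl(\rho(\widetilde u)-\rho(\widetilde u_0)\bigr).$$

In absolute value, the first term is at most $\Delta^2/2$. The second is at most $\Delta\|\widetilde u-\widetilde u_0\|\le\Delta(\|\breve\xi\|+2\Delta)$. This proves (2.2). ∎

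### 3.5 Proof of Theorem 2.1

Each of the three hypotheses implies $\diamondsuit(\mathtt x)=o(\sqrt p)$. For large $n$ we then have $\square\le\mathtt z$, and so $\mathtt R\le126K^3\mathtt z$. Substituting this in $\Delta$ gives $5\Delta\le\diamondsuit(\mathtt x)$ for a suitable $\mathtt C$. Since $\mathtt r\ge\sqrt p$, Proposition 2.2 applies for large $n$.

Moreover, $\diamondsuit(\mathtt x+t)\le(1+t)^{3/2}\diamondsuit(\mathtt x)$. Each hypothesis therefore still holds at the level $\mathtt x+t_n$ if $t_n\to\infty$ slowly enough. Put $\Omega_n=\Omega(\mathtt x+t_n)$, so that $\mathbb P(\Omega_n)\to1$.

*Risk.* On $\Omega_n$, the difference $\breve D(\widetilde\theta-\theta^*)-\breve\xi$ is uniformly $o(\sqrt p)$. Lemma 3.2 gives $\mathbb E\|\breve\xi\|^4=O(p^2)$, so $\mathbb E[\|\breve\xi\|^2\mathbb 1_{\Omega_n^c}]=o(p)$. Hence

$$\mathbb E\bigl[\|\breve D(\widetilde\theta-\theta^*)\|^2\mathbb 1_{\Omega_n}\bigr]=\operatorname{tr}\operatorname{Var}(\breve\xi)+o(p).$$

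Since $Q$ has orthonormal columns, the eigenvalues of $\operatorname{Var}(\breve\xi)$ lie between the smallest error variance and $1$. Also $\|\breve D\alpha\|=\min_\beta\|J(\alpha,\beta)\|$, so (3.1) and (ii) give $n\mathtt fK^{-2}I_p\le\breve D^2\le n\mathtt FI_p$. This proves the risk bounds in (a), and Markov's inequality gives the rate in probability.

*Normality.* If $\diamondsuit(\mathtt x)\to0$, then (2.2) on $\Omega_n$ shows that $\|\breve D(\widetilde\theta-\theta^*)-\breve\xi\|\to0$ in probability. Write $\gamma_n^\top\breve\xi=\omega^\top\zeta$, where $\omega=Q(\gamma_n,0)$ is a unit vector of the form $Jh$. By (3.2) and (3.3),

$$\|\omega\|_\infty\le K(\mathtt w_{p,0}+\mathtt v_q)/\sqrt n=O(\diamondsuit(\mathtt x)).$$

The third absolute moments of the errors are uniformly bounded by (v), so $\sum_i\mathbb E|\omega_i\zeta_i|^3\to0$. Lyapunov's theorem gives the limit when $s>0$, and Chebyshev's inequality gives it when $s=0$.

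*The vector $\xi^\circ$.* Put $a=\|\breve\xi\|$ and $b=\sqrt{2\max(W,0)}$. If $|a-b|\le1/8$, let $\xi^\circ$ have length $b$ and the direction of $\breve\xi$ (a fixed direction if $\breve\xi=0$). Otherwise let $\xi^\circ=\breve\xi$. This definition does not involve $\mathtt x$, and always $\|\xi^\circ\|\le a+1/8$.

The bound (2.1) is trivial for $t\le1/2$. For $t\ge1/2$ it follows from Lemma 3.2, because

$$\sqrt p+\sqrt{2t}-\sqrt{p+2\sqrt{pt}+2t}\ \ge\ \frac{(2-\sqrt2)\sqrt p\,\sqrt{2t}}{2(\sqrt p+\sqrt{2t})}\ \ge\ \frac{2-\sqrt2}4>\frac18 .$$

*The expansions in (b) and (c).* On $\Omega(\mathtt x)$, (2.2) gives $|b^2-a^2|\le2\Delta a+5\Delta^2$. This forces $|a-b|\le4\Delta$, since otherwise $|b^2-a^2|>4\Delta(a+b)\ge2\Delta a+8\Delta^2$.

Under either hypothesis, $4\Delta\le1/8$ for large $n$. Then $\|\xi^\circ\|=b$ and $\|\xi^\circ-\breve\xi\|\le4\Delta$, so

$$\|\breve D(\widetilde\theta-\theta^*)-\xi^\circ\|\le5\Delta\le\diamondsuit(\mathtt x).$$

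Finally, (2.2) gives $-W\le\Delta a-a^2/2+5\Delta^2/2\le3\Delta^2$. Therefore

$$\bigl|W-\|\xi^\circ\|^2/2\bigr|=\max(-W,0)\le3\Delta^2\le\sqrt p\,\diamondsuit(\mathtt x).\qquad∎$$
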